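# Stability of Adaptive Gift Refusal without Regeneration, with Optimal Mixing Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Gift Refusal (AGiR) lets each of $n$ agents in a mixed-motive game scale its incoming gifts by a weight, which it updates with step size $\alpha$. Byeon et al. proved that these weights converge geometrically to a unique stationary law. Their theorem requires a window of length one and a regeneration condition under which all weights reach 1 together, and it gives no explicit rate. We prove stability and uniqueness for every finite window, under an averaged form of their recovery condition. For softmax policies in finite games, regeneration is replaced by ergodicity of the environment, which is also necessary. We then determine the exponent of the worst-case mixing time for Lipschitz logits: it has order $n/\alpha$ when only low weights recover, and order $n\alpha^2$ when all weights do. In the latter case, bounded influence between agents and a small step size bring the mixing time down to $O(\log n)$.

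## 1 Introduction

When self-interested agents share an environment, reward transfers can pay for work that benefits everyone. In Cleanup, for example, the agents who harvest apples can compensate the agent who cleans the river. Byeon, Kim, Jeon, Kim and Sung [1] observed that the cleaner may then never learn to harvest. Their remedy, AGiR, gives each agent a weight that scales its incoming gifts and is also an input to its policy. Weights therefore change actions, and actions change weights.

The main theorem of [1], Theorem 4.6, says that this feedback loop settles under fixed policies. It assumes that low weights tend to recover, that the reward window has length $H=1$, and that all agents can return to weight 1 at the same moment. However, the experiments in [1] use $H=50$, and the last assumption can fail even in a two-agent repeated game. The theorem also leaves open how the settling time depends on the population and the step size.

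Our starting point is that recovery already supplies most of what uniqueness needs. An agent can drive its own weight to 1 by acting as it would at a low weight, without waiting for anyone else. The relative entropy between this behavior and the true behavior then controls the rate of convergence.

The paper makes three contributions. (1) We prove stability and uniqueness with an explicit rate and without regeneration, allowing any finite window, general state and action spaces, and weight-dependent baselines. (2) We construct games that satisfy all hypotheses of [1] and attain our exponent up to an absolute constant. (3) We prove logarithmic mixing for games with local or mean-field influence, at a step size that does not depend on $n$.

## 2 Background and Related Works

**Stability of AGiR.** Byeon et al. [1] prove existence of a stationary law for every finite window, although that law may sit at weight zero. Their uniqueness proof passes to $-\log w^i$ and uses negative powers of the weights as a Lyapunov function. We keep both devices. Benaïm and Schreiber [2] derive such negative moments from averaged growth rates in multiplicative population models. Their results concern persistence and extinction, and do not bound mixing times.

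**Reflected Processes.** In logarithmic coordinates each weight follows a Lindley recursion, and copies with common input merge at the boundary, as in Loynes [3]. Blanchet and Chen [4] and Banerjee and Budhiraja [5] let each coordinate of a reflected Brownian motion visit the boundary at its own time, an idea we also use. Under uniformity conditions, [5] obtains Wasserstein relaxation time $O(\log^2 n)$. The drift there is constant, whereas the increments of AGiR depend on the weights. Budhiraja and Lee [6] prove exponential ergodicity with state-dependent coefficients, without explicit dependence on the dimension.

**Coupling Methods.** Altering the dynamics and then paying for the change of law is the generalized coupling method [7, 8]. We turn overlap into contraction with the weighted norm of Hairer and Mattingly [9]. Our logarithmic bound combines path coupling [10] with position-dependent weights, as in Steinsaltz [11]. The new ingredient in our main proof is an alteration whose cost has the optimal order.

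**Noisy Memories.** Our lower bounds store one bit by majority vote. The role of the squared bias in such systems is known from noisy circuits [12] and noisy memories [13]. Here the memory must be built from AGiR weights, and every agent must recover whatever the other weights are.

## 3 Methodology

### 3.1 Motivation: Recovery without Regeneration

The uniform regeneration condition of [1] asks for a state $Z_*$, with all weights equal to 1, that has the following property. For each $c>0$, the process is at $Z_*$ after some fixed number of steps with probability bounded below, uniformly over initial weights at least $c$. It also asks for a self-loop at $Z_*$.

Consider two agents who choose independent fair signs. Their log-weights change by $(\sigma,-\sigma/2)$ if the signs agree and by $(-\sigma/2,\sigma)$ otherwise, and the weights are then capped at 1. Appendix A.2 shows that AGiR can produce these updates. Each log-weight has upward drift $\sigma/4$, yet after every step one weight is below 1. Regeneration therefore fails, while Theorem 1 below applies.

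### 3.2 Problem Statement

The state space $S$ and the action spaces $A^i$ are standard Borel, and all functions and kernels are measurable. Policies and gifting functions are fixed. Given an input $u\in(0,1]^n$, the joint action has law
$$\pi(\cdot\mid s,u)=\bigotimes_{i=1}^n\pi^i(\cdot\mid s,u^i),$$
and the next state has law $P(\cdot\mid s,a)$. In the true dynamics, $u$ is the current weight vector $w$.

Rewards and gifts are functions of $(s,a)$. The *window state* $x\in X=S\times(S\times A)^{H-1}$ consists of the current state and the previous $H-1$ state–action pairs. Thus $(x,a)$ determines the window sums $R^i$ of rewards and $G^i$ of received gifts. Padding the first windows with zeros, as in [1], affects only the first $H-1$ steps. The AGiR update is
$$w^i_{t+1}=\min\{1,\,w^i_t m^i_t\},\qquad m^i=1+\alpha\,\mathcal S(R^i)\,(\phi^i-B^i).$$
Here $\mathcal S(R)=2/(1+e^{R/C})$, and $\phi^i=\arctan(R^i/G^i)$ with any fixed regularization at $G^i=0$. The baseline $B^i\in[-\pi/2,\pi/2]$ may depend on $(x,a)$ and, continuously, on $w^i$.

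As in [1], we take $0<\alpha<1/(2\pi)$. Fix $\sigma$ with $|\log m^i|\le\sigma$ throughout. The choice $\sigma=-\log(1-2\pi\alpha)$ always works. Put
$$Y^i=-\log w^i,\qquad \bar Y=\max_iY^i,\qquad \xi^i(x,a)=\inf_{w^i}\log m^i .$$
Let $\bar P$ be the kernel of $Z_t=(x_t,w_t)$ on $X\times(0,1]^n$. We seek to bound the total variation distance between $\bar P^t(z,\cdot)$ and a stationary law.

### 3.3 Imitation Coupling

Suppose weights at most $\eta$ recover. An agent *imitates* when it feeds $\eta$ to its policy while continuing to update its true weight. We run two copies of the game and let all agents imitate while the environments are coupled. Each agent then stops imitating as soon as its weight equals 1 in both copies. A typical agent stops long before the last one does, so the entropy cost is linear in $n$.

## 4 Theoretical Analysis

We first give the general upper bound, then show that its exponent is optimal, and finally treat games with bounded influence.

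**Assumption 1 (Averaged Recovery).** There are $\eta\in(0,1]$, $\kappa>0$, $D\ge0$ and functions $h^i:X\to[0,D]$ such that
$$\mathbb E\big[\xi^i(x,a)+h^i(x')-h^i(x)\big]\ge\kappa$$
for all $i$, $x$ and $u$ with $u^i\le\eta$. Here $a\sim\pi(\cdot\mid s,u)$ and $x'$ is the next window state.

The low-weight recovery condition of [1] is the case $H=1$, $D=0$ with a weight-independent baseline. The functions $h^i$ allow the drift to be negative in some states.

**Assumption 2 (Sensitivity and Environment Mixing).**

(a) For some $\Lambda\ge0$ and $\beta\in[0,2]$, and for all $i,s,w$,
$$\mathrm{KL}\big(\pi^i(\cdot\mid s,\eta)\,\|\,\pi^i(\cdot\mid s,w)\big)\le\Lambda\,|\log(w/\eta)|^\beta .$$

(b) Let $Q$ be the kernel on $S$ obtained when every input is held at $\eta$. For some integer $\tau\ge1$, we have $\|Q^\tau(s,\cdot)-Q^\tau(s',\cdot)\|_{\rm TV}\le1/4$ for all $s,s'$.

Define
$$\delta=\log(1/\eta),\qquad d=\sigma+D,\qquad r=d/\kappa,\qquad p=\kappa/d^2,$$
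$$b=\delta+4dr^2,\qquad T_0=\tau+H+b/\kappa,\qquad K=n\Lambda b^\beta T_0 .$$
The quantity $b$ bounds the typical size of $Y^i$, and $T_0$ is the time scale on which an agent imitates.

**Theorem 1 (Stability and Uniqueness with a Rate).** *Let $H\ge1$ be finite, and let Assumptions 1 and 2 hold. Then $\bar P$ has a unique stationary law $\nu$, and $\int(w^i)^{-p}\,d\nu\le e^{pb}$ for every $i$. For every initial state $z$ and every $t$,*
$$\|\bar P^t(z,\cdot)-\nu\|_{\rm TV}\le3\exp\Big(-\frac{t-2\bar Y(z)/\kappa}{T_*}\Big),\qquad T_*=200\,T_0\log(2n)\,e^{100K}.\tag{1}$$
*If Assumption 2 is replaced by uniform regeneration, the same conclusions hold with some finite $T_*$.*

*Proof.* Given in Appendix A.1.

The last sentence shows that Theorem 1 contains Theorem 4.6 of [1]. Let $t_{\rm mix}$ be the first time at which the distance to $\nu$ is at most $1/4$ from every state whose weights are all at least $\eta$. Then (1) gives $t_{\rm mix}\le3T_*$. The exponential dependence on $K$ cannot be avoided.

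**Theorem 2 (Optimality of the Exponent).** *Let $\beta\in[0,2]$ and $\sigma=\alpha/3$. In each case below there is a finite game that satisfies every hypothesis of Theorem 4.6 of [1], as well as Assumptions 1 and 2 with $H=1$, $D=0$ and $\kappa=\sigma/2$.*

*(i) For any integers $n\ge2$, $\ell\ge1$ and any $0<\Lambda\le\sigma^{-\beta}/4$, the game has $\eta=1$, $\tau=300(\ell+1)$ and*
$$t_{\rm mix}\ge\tfrac14\exp\big(n\ell\Lambda\sigma^\beta/128\big).$$

*(ii) For any $n\ge100$ and any $\eta$ with $\delta\ge128\sigma$, the game has a single state, $\tau=1$, $\Lambda=43\delta^{-\beta}$ and*
$$t_{\rm mix}\ge\tfrac14\exp\big(n\delta/(1024\sigma)\big).$$

*In both cases $t_{\rm mix}\ge\frac14e^{cK}$ for an absolute constant $c>0$.*

*Proof.* Given in Appendix A.2.

In both games a single action can change the outcome of a vote, and with it every agent's update. The next assumption limits such influence. It still lets an agent affect a few neighbors strongly, and affect everyone else at order $1/n$.

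**Assumption 3 (Bounded Influence).** The game is finite and the baselines do not depend on the weights. For some $L\ge0$, $\Delta\ge1$ and $N\ge\max\{r,H\}$:

(a) $\|\pi^j(\cdot\mid s,w)-\pi^j(\cdot\mid s,w')\|_{\rm TV}\le L|w-w'|$ for all $j,s,w,w'$.

(b) Changing one action of agent $j$ in $(x,a)$ changes $\xi^i$ by at most $\sigma c_{ij}$, where $\sum_ic_{ij}\le\Delta$. Changing $a^j$ changes $P(\cdot\mid s,a)$ by at most $\Delta/n$ in total variation.

(c) $\|P(\cdot\mid s,a)-P(\cdot\mid s',a')\|_{\rm TV}\le1-1/N$ for all $s,a,s',a'$.

**Theorem 3 (Logarithmic Mixing).** *Let Assumptions 1–3 hold with $\eta=1$, and suppose $L\Delta\sigma\le10^{-6}N^{-6}$. There is an absolute constant $C_0$ such that, for $0<\varepsilon<1$, we have $\|\bar P^t(z,\cdot)-\nu\|_{\rm TV}\le\varepsilon$ whenever*
$$t\ge2\bar Y(z)/\kappa+C_0N^2\log(2nN/\varepsilon).$$
*The order $\log n$ cannot be improved.*

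*Proof.* Given in Appendix A.3.

## 5 Analysis

### 5.1 Checking the Assumptions

**Softmax Policies.** If each logit is $L_0$-Lipschitz in $w$, Hoeffding's lemma bounds the divergence in Assumption 2(a) by $L_0^2|w-\eta|^2/2$. So 2(a) holds with $\beta=2$ and $\Lambda=L_0^2/2$.

**Necessity of Environment Mixing.** Consider a finite game whose policies are positive and continuous on $[0,1]$. Then 2(a) holds with $\beta=0$. If the process converges in total variation to one law from every start, some state $s_*$ is reachable from all states at a common time. The possible transitions do not depend on the weights, so a power of $Q$ has a positive column, which implies 2(b). Given recovery, environment mixing is therefore necessary and sufficient for convergence to a unique law in these games.

**Long Windows.** In a finite game it suffices to check recovery over blocks. Let $J_k(x)$ be the infimum of $\mathbb E\sum_{t<k}\xi^i(x_t,a_t)$ over adapted inputs with $u^i_t\le\eta$, starting from $x$. Suppose $J_\ell\ge\ell\kappa$ for every agent. Averaging the inequality $J_{k+1}(x)\le\mathbb E[\xi^i+J_k(x')]$ over $0\le k<\ell$ gives Assumption 1. The function $h^i$ is a shift of $\ell^{-1}\sum_{k<\ell}J_k$, and $D=(\ell-1)\sigma$.

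### 5.2 Population Size and Step Size

Keep $H$, $r$, $\tau$ and $L_0$ bounded, and take $\sigma$ of order $\alpha$. For large $n$ and small $\alpha$, the theorems give the following bounds on $t_{\rm mix}$.

| Regime | Every game | Some game |
|---|---|---|
| Recovery below a fixed $\eta<1$ | $\exp(O(n/\alpha))$ | $\exp(\Omega(n/\alpha))$ |
| Recovery at all weights | $O(\log n)\exp(O(n\alpha^2))$ | $\frac14\exp(\Omega(n\alpha^2))$ |
| Recovery at all weights, bounded influence | $O(\log n)$ | $\Omega(\log n)$ |

In the middle regime, the worst-case mixing time is polynomial in $n$ exactly when $\alpha=O(\sqrt{\log n/n})$. The first row shows that the hypotheses of [1] alone permit extremely slow convergence.

## 6 Conclusion

Stability and uniqueness of AGiR require neither a one-step window nor a simultaneous return of all weights to 1. The cost of imitating a recovering agent gives the correct worst-case mixing exponent in $n$ and $\alpha$, and bounded influence removes the exponential dependence on $n$. Appendix B lists what remains open.

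## A Proofs for the Theoretical Analysis

We use Hoeffding's lemma: if $|\zeta|\le d$, then $\mathbb Ee^{q\zeta}\le\exp(q\,\mathbb E\zeta+q^2d^2/2)$ for all real $q$. It implies that a sum of $m$ independent signs exceeds its mean by $y$ with probability at most $e^{-y^2/(2m)}$, and likewise for the lower tail.

### A.1 Proof of Theorem 1

Summing Assumption 1 over $t$ steps with all inputs equal to $\eta$ gives $t\kappa\le t\sigma+D$. Hence $\kappa\le\sigma$ and $r\ge1$. Put $\rho=e^{-p\kappa/2}=e^{-1/(2r^2)}$. From the definitions and the inequality $(1-e^{-y})^{-1}\le1+1/y$,
$$(1-\rho)^{-1}\le\min\{3r^2,e^{2r}\},\qquad pb\ge4,\qquad T_0\ge2+4r^2 .$$

**Step 1: Drift under substituted inputs.**

Define
$$U^i=Y^i+D-h^i(x)\in[Y^i,Y^i+D],\qquad V^i=e^{p(U^i-b)},\qquad V=\frac1n\sum_iV^i .$$
Consider one step in which the action is drawn with input $u_t$ and the weights follow the AGiR update. Write $\mathbb E_t$ for expectation over this step. Let $\zeta^i_t=\xi^i(x_t,a_t)+h^i(x_{t+1})-h^i(x_t)$, so that $|\zeta^i_t|\le d$. By Assumption 1 and Hoeffding's lemma,
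$$\mathbb E_te^{-q\zeta^i_t}\le e^{-q\kappa/2}\qquad\text{if }u^i_t\le\eta\text{ and }0<q\le p.\tag{2}$$
Since $Y^i_{t+1}\le(Y^i_t-\xi^i)^+$, we also have
$$U^i_{t+1}\le U^i_t-\zeta^i_t\qquad\text{if }Y^i_{t+1}>0.\tag{3}$$

Suppose $u^i_t\in\{w^i_t,\eta\}$. If $u^i_t>\eta$ or $Y^i_{t+1}=0$, then $U^i_{t+1}\le\delta+d$. Together with (2) and (3), this gives
$$\mathbb E_te^{pU^i_{t+1}}\le\rho\,e^{pU^i_t}+e^{p(\delta+d)}.\tag{4}$$
Because $p(b-\delta-d)\ge3r$, it follows that
$$\mathbb E_tV^i(Z_{t+1})\le\rho V^i(Z_t)+1-\rho.\tag{5}$$
Finally, $|Y^i-\delta|\le\max\{U^i,b\}$, and $(U/b)^\beta\le e^{\beta(U-b)/b}\le e^{p(U-b)}$ for $U\ge b$. Therefore
$$|Y^i-\delta|^\beta\le b^\beta\max\{1,V^i\}.\tag{6}$$

**Step 2: The coupling.**

Fix $z,z'$ with $V(z)+V(z')\le8$, and set
$$t_1=\tau+H-1,\qquad t_2=t_1+\lceil2b/\kappa\rceil,\qquad T=t_2+\lceil2r^2\log(32n)\rceil .$$
Then $t_2\le2T_0$, $T\le7T_0\log(2n)$ and $\rho^T\le1/4$.

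Until time $t_1$, all inputs in both copies equal $\eta$. Couple $s_\tau$ and $s'_\tau$ maximally, and sample each earlier path from its conditional law given its endpoint. By Assumption 2(b), the event $E=\{s_\tau=s'_\tau\}$ has probability at least $3/4$.

On $E$, use identical actions and state transitions from time $\tau$ onward, so that $x_t=x'_t$ for $t\ge t_1$. Let $\theta_i$ be the first $t\ge t_1$ at which agent $i$ has weight 1 in both copies. Its input is $\eta$ before $\theta_i$, and is the common value of its two weights from then on. Outside $E$, the copies continue independently and use their true weights as inputs from time $t_1$.

Inequality (5) applies conditionally on each copy's own past before $t_1$, and conditionally on the joint past afterward. Hence
$$\mathbb E[V(Z_t)+V(Z'_t)]\le8\qquad\text{for all }t.\tag{7}$$

For $t\ge t_1$, let $E^i_t=E\cap\{t<\theta_i\}$ and $\hat V^i_t=\max\{V^i(Z_t),V^i(Z'_t)\}\mathbf 1_{E^i_t}$. On $E^i_{t+1}$, the copy with the larger $V^i$ at time $t+1$ has $Y^i_{t+1}>0$. So (2) and (3) give $\mathbb E\hat V^i_{t+1}\le\rho\,\mathbb E\hat V^i_t$. Since $V^i\ge e^{-pb}$ and $e^{pb}=\rho^{-2b/\kappa}$,
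$$\sum_i\mathbb E\big[\max\{1,V^i(Z_t)\}\mathbf 1_{E^i_t}\big]\le e^{pb}\sum_i\mathbb E\hat V^i_t\le8n\rho^{t-t_2}.\tag{8}$$
At $t=T$ the right side is at most $1/4$. Thus $\Pr(Z_T=Z'_T)\ge1/2$.

**Step 3: Entropy cost.**

Let $\tilde\mu$ be the law of $Z_T$ in this construction, and let $\mu=\bar P^T(z,\cdot)$. Given the first copy's own past, its action law is a mixture of the laws $\pi(\cdot\mid s_t,u_t)$. Its state transitions are the true ones. Data processing, the chain rule and convexity of relative entropy give
$$\mathrm{KL}(\tilde\mu\|\mu)\le\sum_{t<T}\sum_i\mathbb E\,\mathrm{KL}\big(\pi^i(\cdot\mid s_t,u^i_t)\,\|\,\pi^i(\cdot\mid s_t,w^i_t)\big).$$
A term vanishes unless the agent is imitating, in which case Assumption 2(a) and (6) bound it. Use (7) for $t<t_2$ and (8) for $t\ge t_2$:
$$\mathrm{KL}(\tilde\mu\|\mu)\le\Lambda b^\beta\Big(9nt_2+\frac{8n}{1-\rho}\Big)\le24K .$$
The same bound holds for the laws $\tilde\mu',\mu'$ of the second copy.

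**Step 4: Overlap of the true laws.**

Let $f=d\tilde\mu/d\mu$ and $f'=d\tilde\mu'/d\mu'$. Since $-y\log y\le1/e$, we have $\int\log^+f\,d\tilde\mu\le24K+1/e$, and likewise for $f'$.

Let $\lambda$ be the law of $Z_T$ conditioned on $Z_T=Z'_T$. Then $\lambda\le2\tilde\mu$ and $\lambda\le2\tilde\mu'$. Consequently both $\mu$ and $\mu'$ dominate the measure $\frac12\exp(-\log^+f-\log^+f')\,\lambda$. By Jensen's inequality, its mass is at least $\frac12e^{-96K-4/e}$. Thus, with $\epsilon=e^{-96K}/9$,
$$\|\bar P^T(z,\cdot)-\bar P^T(z',\cdot)\|_{\rm TV}\le1-\epsilon\qquad\text{if }V(z)+V(z')\le8.\tag{9}$$

**Step 5: Contraction.**

Following [9], put $\|\mu\|_*=\int(\frac12+\frac\epsilon4V)\,d|\mu|$, which dominates total variation. For $z\ne z'$ and $v=V(z)+V(z')$, we have $\|\delta_z-\delta_{z'}\|_*=1+\epsilon v/4$. By (5), (9) and $\rho^T\le1/4$,
$$\|(\delta_z-\delta_{z'})\bar P^T\|_*\le\begin{cases}1-\epsilon/2+\epsilon v/16,&v\le8,\\ 1+\epsilon v/8,&v>8.\end{cases}$$
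Both bounds are at most $(1-\epsilon/3)(1+\epsilon v/4)$. Integrate this over the positive and negative parts of a difference of two probability measures. It follows that $\bar P^T$ contracts $\|\cdot\|_*$ by the factor $1-\epsilon/3$ on the complete space of probability measures that integrate $V$.

Let $\nu$ be the fixed point. The measure $\nu\bar P$ is also a fixed point, so $\nu\bar P=\nu$. Integrating (5) gives $\nu(V^i)\le1$, which implies the moment bound.

Let $t_0=\lceil2\bar Y(z)/\kappa\rceil$. Since $V(z)\le e^{p\bar Y(z)}$, inequality (5) gives $\bar P^{t_0}V(z)\le2$. Hence $\|\bar P^{t_0}(z,\cdot)-\nu\|_*\le2$, and for $t\ge t_0$,
$$\|\bar P^t(z,\cdot)-\nu\|_{\rm TV}\le2\exp\Big(-\frac\epsilon3\Big\lfloor\frac{t-t_0}T\Big\rfloor\Big)\le3\exp\Big(-\frac{t-2\bar Y(z)/\kappa}{3T/\epsilon}\Big).$$
As $3T/\epsilon\le T_*$, this proves (1), which is trivial for $t<t_0$. Convergence from every point implies uniqueness among all stationary laws.

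Finally, suppose uniform regeneration holds in place of Assumption 2. On $\{V\le8\}$ every weight is at least $e^{-b}(8n)^{-1/p}$. So (9) holds for some $\epsilon>0$ and all large $T$, and Step 5 applies unchanged. ∎

### A.2 Proof of Theorem 2

Take $H=1$, $C=1$, $B^i=\pi/4$ and all extrinsic rewards equal to 1. As the received gift ranges over $(0,\infty)$, the multiplier covers $[1-0.42\alpha,1+0.42\alpha]$, which contains $[e^{-\alpha/3},e^{\alpha/3}]$. Suitable gifts therefore realize any functions $\xi^i(s,a)$ with $|\xi^i|\le\sigma=\alpha/3$.

In each game we find two admissible initial states whose laws stay at distance greater than $1/2$ until the stated time. This bounds $t_{\rm mix}$ from below.

**Case 1. Recovery at all weights.**

Put $\theta=(\Lambda\sigma^\beta)^{1/2}\le1/2$. Each action consists of a vote and an independent coin. The vote is a sign with mean $\theta\min\{1,Y^i/\sigma\}$. The coin equals 1 with probability $1/4$ and equals 0 otherwise.

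The state holds a bit, a clock and a tally. At rest, the clock starts a round with probability $1/(\ell+1)$ per step. A round lasts $\ell+1$ steps, and the votes of its last $\ell$ steps are added up. The bit is then set to 1 if the tally exceeds $n\ell\theta/8$, and to 0 otherwise. The tally is cleared and the clock returns to rest. Set $\xi^i=-\sigma$ if both the bit and agent $i$'s coin equal 1, and $\xi^i=\sigma$ otherwise.

*Hypotheses.* The policies are positive and continuous, and $\mathbb E\xi^i\ge\sigma/2$ everywhere. The divergence of a fair sign from a sign with mean $y\in[0,1/2]$ is $-\frac12\log(1-y^2)\le y^2$. Since $\theta^2\min\{1,Y/\sigma\}^2\le\Lambda Y^\beta$, Assumption 2(a) holds.

Under $Q$, the clock reaches rest within $\ell+1$ steps. It starts a round within another $\ell+1$ steps with probability at least $1-1/e$. That round ends with bit 0 with probability at least $1/2$. The clock then rests until time $3(\ell+1)$ with probability at least $1/16$. So from every state, $Q^{3(\ell+1)}$ gives mass at least $1/64$ to the resting state with bit 0. As $(63/64)^{100}<1/4$, Assumption 2(b) holds with $\tau=300(\ell+1)$.

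Action probabilities are bounded below, and staying in this resting state drives all weights to 1. This gives uniform regeneration, including the self-loop.

*Slow mixing.* Start at rest with all weights equal to 1, once with each value of the bit. While the bit remains 0, all weights remain 1 and all votes are fair. While it remains 1, a counted vote has mean $\theta$ if the agent's previous coin was 1, and nonnegative mean otherwise. The counted votes of a round then dominate $n\ell$ independent signs with mean $\theta/4$.

In either case, a round produces the first change of the bit with conditional probability at most $e^{-n\ell\theta^2/128}$. The two laws at time $t$ are therefore at distance at least $1-2te^{-n\ell\theta^2/128}$, which proves (i). Here $b=16\sigma$ and $T_0=\tau+33$, so $K$ is at most an absolute constant times $n\ell\Lambda\sigma^\beta$.

**Case 2. Recovery at low weights.**

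Each action consists of two independent signs, a vote and a coin $c^i$. The vote has mean $1/2$ for $Y^i\le\delta/4$ and mean $-1/2$ for $Y^i\ge\delta/2$. The coin has mean $-1/2$ for $Y^i\le3\delta/4$ and mean $1/2$ for $Y^i\ge\delta$. Both means are linear in between. Set $\xi^i=\sigma$ if the sum of the votes is positive, and $\xi^i=\sigma c^i$ otherwise.

*Hypotheses.* Since $\xi^i\ge\sigma c^i$, recovery holds with $\kappa=\sigma/2$. Repeated unanimous positive votes give uniform regeneration. For signs with means $y,y'\in[-1/2,1/2]$, relative entropy is at most the chi-square divergence, hence at most $\frac43(y-y')^2$. The divergence in Assumption 2(a) is thus at most
$$\tfrac83\min\{1,4|Y^i-\delta|/\delta\}^2\le43\,\delta^{-\beta}|Y^i-\delta|^\beta .$$

*Slow mixing.* Define the disjoint sets
$$F_+=\{Y^i\le\delta/4\text{ for all }i\},\qquad F_-=\big\{\#\{i:Y^i<\delta/2\}\le n/8\big\}.$$
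Start with all weights equal to 1, which lies in $F_+$, or all equal to $\eta$, which lies in $F_-$. Call the vote *wrong* if its sum is nonpositive in $F_+$ or positive in $F_-$. The expected sum is at least $n/2$ in $F_+$ and at most $-3n/8$ in $F_-$. A wrong vote therefore has conditional probability at most $e^{-n/16}$.

Let $I_j$ indicate that the process has stayed in its initial set through time $j$ and that the vote at time $j$ is wrong. Put
$$k=\frac\delta{16\sigma}\ge8,\qquad M_t=\max_{0\le u\le t}\sum_{j=u}^{t-1}\Big(2I_j-\frac14\Big).$$
The conditional mean of $\exp(\frac n{32}(2I_j-\frac14))$ is at most $2e^{-n/128}\le1$. A union bound over $u$ gives
$$\Pr(M_t\ge k)\le te^{-nk/32}.\tag{10}$$

Starting in $F_+$, we have $Y^i_{j+1}\le(Y^i_j+\sigma(2I_j-1))^+$ before the exit. An exit at time $t$ therefore requires $M_t>4k$.

Starting in $F_-$, put $\psi^i_j=(3\delta/4-Y^i_j)/\sigma$. Generate the coins from independent uniform variables. The same variables define independent signs $\tilde c^i_j$ with mean $-1/2$, and $\tilde c^i_j=c^i_j$ whenever $\psi^i_j\ge0$. Before the exit, $\psi^i_{j+1}\le\psi^i_j+\tilde c^i_j+2I_j$ if $\psi^i_j\ge0$, and $\psi^i_{j+1}\le1$ otherwise. Since $\psi^i_0<0$, up to and including the exit time we have
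$$\psi^i_t\le1+M^i_t+M_t,\qquad M^i_t=\max_{0\le u\le t}\sum_{j=u}^{t-1}\Big(\tilde c^i_j+\frac14\Big).$$

The variables $M^i_t$ are independent across agents. Hoeffding's lemma gives $\mathbb Ee^{(\tilde c+1/4)/2}\le1$. Reversing time and applying the maximal inequality for nonnegative supermartingales gives $\Pr(M^i_t\ge2k)\le e^{-k}$. An exit at time $t$ requires $\psi^i_t>4k$ for more than $n/8$ agents. If $M_t<k$, each of them has $M^i_t\ge2k$, and this has probability at most $2^ne^{-nk/8}\le e^{-nk/32}$.

Combining this with (10), either process exits by time $t$ with probability at most $2t^2e^{-nk/32}$. The two laws are thus at distance greater than $1/2$ for $t<\frac14e^{nk/64}$, which proves (ii). Here $b\le9\delta/8$, so $K$ is at most an absolute constant times $n\delta/\sigma$. ∎

### A.3 Proof of Theorem 3

Write states as $z=(x,y)$, with $y_i=-\log w^i$. By increasing $c_{jj}$ if necessary, assume $\sum_ic_{ij}=\Delta$.

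**Step 1: Weights for the coordinates.**

Put $q=1/(8dN)\le p/2$, $\gamma=1/(17N^2)$, $\chi=e^{qd}=e^{1/(8N)}$ and $v_i=e^{qU^i}\ge1$. Since $\eta=1$ and $e^{-q\kappa/2}\le1-\gamma$, inequalities (2) and (3) give
$$\mathbb E_z[v_i(Z_1);\,Y^i_1>0]\le(1-\gamma)v_i,\qquad \bar Pv_i\le(1-\gamma)v_i+2 .$$
Define a stochastic matrix $\mathsf M$ and weights $g_j$ by
$$(\mathsf Mv)_j=\frac1{2\Delta}\sum_ic_{ij}v_i+\frac1{2n}\sum_iv_i,\qquad g=\sum_{k\ge0}(\gamma/8)^k\mathsf M^kv .$$
Then $1\le g_j\le2\max_iv_i$. Apply the first drift bound to the term $k=0$ and the second to the remaining terms:
$$\mathbb E_z[g_j(Z_1);\,Y^j_1>0]\le(1-\gamma)g_j+\gamma/2\le(1-\gamma/2)g_j.\tag{11}$$
Since $(\gamma/8)\mathsf Mg\le g$,
$$\hat g_j:=\sum_ic_{ij}g_i\le\frac{16\Delta}\gamma g_j,\qquad \Gamma:=\sum_ig_i\le\frac{16n}\gamma g_j.\tag{12}$$
Moreover, $g_j(x',y')\le\chi g_j(x,y)$ whenever $\|y'-y\|_\infty\le\sigma$, for any $x,x'$. All successor states and coordinatewise interpolations below satisfy this condition.

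**Step 2: Contraction of test functions.**

Number the stored pairs from 1, the oldest, to $H-1$. Put $\omega_0=0$ and $\omega_k=\chi^2(\omega_{k-1}+1)$, so that $1\le\omega_k\le2N$ for $1\le k\le H$. Let $\mathcal F$ consist of the functions $f$ that are locally Lipschitz in $y$ and satisfy the following bounds.

- (F1) Along every coordinate line, $|\partial f/\partial y_j|\le g_j$ almost everywhere.
- (F2) Changing agent $j$'s action in stored pair $k$ changes $f(z)$ by at most $\sigma\omega_k\hat g_j(z)$.
- (F3) Replacing stored pair $k$ changes $f(z)$ by at most $2\sigma\omega_k\Gamma(z)$.
- (F4) Replacing the current state $s$ changes $f(z)$ by at most $8N^2\sigma\Gamma(z)$.

We claim that $\bar Pf\in(1-\gamma/4)\mathcal F$ for every $f\in\mathcal F$. Note that $\chi^{-1}\le1-\gamma/4$.

For (F2), use the same action and next state in both copies. The successors differ by at most $\sigma c_{ij}$ in $y_i$. They also differ in one action of stored pair $k-1$, unless $k=1$. So $\bar Pf$ changes by at most
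$$\chi\sigma(1+\omega_{k-1})\hat g_j=\chi^{-1}\sigma\omega_k\hat g_j .$$
The same argument, with $2\sigma$ in place of $\sigma c_{ij}$, proves (F3).

For (F4), draw the two joint actions independently and couple the next states maximally. By Assumption 3(c), the change is at most
$$\chi\big[2(1+\omega_{H-1})+(1-1/N)8N^2\big]\sigma\Gamma\le\chi^{-1}8N^2\sigma\Gamma .$$
Here we used $2\omega_H\le4N$ and $\chi^2(1-1/N)\le1-1/(2N)$.

For (F1), write $\bar Pf=\sum_a\pi(a\mid s,w)F(a,y)$, where $F$ is the expected value of $f(Z_1)$ given the action. Differentiating $F$ in $y_j$ contributes at most $(1-\gamma/2)g_j$, by (11). Differentiating the policy contributes at most $L$ times the largest change in $F$ caused by changing $a^j$. By Assumption 3(b) and (12), this contribution is at most
$$L\chi\sigma\Big[(1+\omega_{H-1})\hat g_j+\frac\Delta n8N^2\Gamma\Big]\le\frac{192N^2L\Delta\sigma}\gamma\,g_j\le\frac\gamma4g_j .$$
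This proves the claim.

**Step 3: Wasserstein convergence.**

Let $W=\sum_ie^{pU^i}\ge\max_iv_i^2$ and $t_0=\lceil2\bar Y(z)/\kappa\rceil$. By (4), $\bar PW\le\rho W+3n$. Hence $\nu(W)\le12nN^2$, and $\bar P^tW(z)\le12nN^2$ for $t\ge t_0$.

Fix $x_0\in X$ and let $f\in\mathcal F$. Move $y$ to 0 one coordinate at a time, and then replace the entries of $x$ by those of $x_0$. The $g_j$ are nondecreasing in $y$, and $y_j\le v_j/q\le8N^2\sigma v_j$. Therefore
$$|f(x,y)-f(x_0,0)|\le\sum_jy_jg_j(x,y)+48nN^2\sigma\le64nN^2\sigma W(x,y).$$
Consider the metric $\varrho(z,z')=\mathbf 1\{x\ne x'\}+\|y-y'\|_1/\sigma$. If $f$ is 1-Lipschitz for $\varrho$, then $\sigma f\in\mathcal F$. By Kantorovich–Rubinstein duality, the Wasserstein distance $\mathcal W_\varrho$ is the largest difference of means over such $f$. Step 2 now yields
$$\mathcal W_\varrho\big(\bar P^{t_0+t}(z,\cdot),\nu\big)\le1536\,n^2N^4(1-\gamma/4)^t.\tag{13}$$

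**Step 4: Total variation.**

Start two true copies at states with $x=x'$. Couple their actions maximally, and use common transitions while the actions agree. During this time each gap $|y_i-y'_i|$ cannot grow and its order is preserved. The actions therefore disagree within $t$ steps with probability at most $tL\|y-y'\|_1\le t\varrho(z,z')$.

If the actions agree, gap $i$ closes once the copy with the larger $y_i$ reaches 0. By (2) and (3), that copy avoids 0 for $t$ steps with probability at most $\rho^t$ times its initial value of $e^{pU^i}$. Thus, for $t\ge1$,
$$\|\bar P^t(z,\cdot)-\bar P^t(z',\cdot)\|_{\rm TV}\le t\varrho(z,z')+\rho^t\big(W(z)+W(z')\big).$$
This also holds trivially when $x\ne x'$. Integrate it against an optimal coupling in (13). As $\rho\le1-\gamma$,
$$\|\bar P^{t_0+2t}(z,\cdot)-\nu\|_{\rm TV}\le1560\,t\,n^2N^4(1-\gamma/4)^t,$$
which gives the stated upper bound.

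For the lower bound, take independent agents in a single-state game, with $\xi^i=-\sigma$ with probability $1/4$ and $\xi^i=\sigma$ otherwise. All assumptions hold with $L=0$. Under $\nu$ the weights are independent and $\nu(Y^i>\sigma t)=3^{-t-1}$. Starting from weights equal to 1, however, $\bar Y_t\le\sigma t$. The distance to $\nu$ is therefore at least $1-1/e$ while $3^{t+1}\le n$, so $t_{\rm mix}\ge\lfloor\log_3n\rfloor$. ∎

## B Limitations and Future Work

First, as in [1], policies and gifting functions are fixed. Averaged recovery is a sufficient condition, and we have not verified it for trained policies.

Second, Theorem 2 is a worst-case statement. It matches the exponent in $n$ and $\alpha$, and in $\tau$, $\Lambda$ or $\eta$ within the stated ranges. We do not claim that the dependence on $H$ and $r$, or any numerical constant, is optimal.

Finally, Theorem 3 requires $\Delta\alpha$ to be small, whereas Theorem 1 suggests that $\Delta\alpha^2$ may be the relevant quantity on sparse interaction graphs. We leave this question open.
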